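\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\val}{val}

\title{Algorithms for Heavy-Tailed Covariance Estimation:\\ Eight Moments and No Certificates}
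\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider efficient estimation of a covariance matrix $\Sigma$ in spectral norm, with exponentially small failure probability, from $n$ heavy-tailed samples in $\R^d$. Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni obtained error $\tilde O(d^{3/4}/\sqrt n)$ with probability $1-2^{-d}$, assuming a bound on eighth moments that has a sum-of-squares proof. We obtain a smaller error from the moment bound alone. For each fixed $\gamma>0$ we give a polynomial-time estimator which
\begin{itemize}
\item has error $O(\sqrt{d/n}+d^{1+\gamma}/n^{3/4})$ with probability $1-2^{-d}$ when $\|\Sigma\|\le1$, and
\item attains the information-theoretically optimal error $O(\|\Sigma\|\sqrt{(r+\log(1/\delta))/n})$ at confidence $1-\delta$ once $n\ge\tilde\Omega(r^{1+\gamma}\log(1/\delta))$, where $r$ is the effective rank of $\Sigma$.
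\end{itemize}
A lower bound for low-degree tests indicates that the first rate is the best possible in polynomial time, up to the factor $d^\gamma$, even for distributions that do have moment certificates.

The algorithm uses degree-$4$ sum-of-squares programs in which the uncertified population moment is left as a remainder term. A large remainder yields directions correlated with the harmful samples, and a few rounds of amplification expose those samples.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The error of a high-dimensional estimator depends on the number of samples $n$, the dimension $d$, and the probability $\delta$ with which it may fail. For Gaussian data, confidence is inexpensive. The empirical covariance has spectral error $O(\|\Sigma\|\sqrt{(d+\log(1/\delta))/n})$, so asking for $\delta=2^{-d}$ costs a constant factor. The same error is attainable when the data have only a few finite moments \cite{MZ,AZ,OR}, but the known ways to compute the estimators that attain it take exponential time.

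Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni \cite{CHKRT} showed that part of this gap can be closed in polynomial time. Their rate remains a factor $d^{1/4}$ from optimal at every sample size. It also rests on an assumption that the statistical problem does not need: the moment bound must have a sum-of-squares (SoS) proof. This leaves the following question.
\begin{quote}
\emph{How accurately can a polynomial-time algorithm estimate a covariance matrix with high confidence, if it may assume bounded moments and nothing else?}
\end{quote}
For eight moments and $\delta=2^{-d}$ we give an algorithm and a low-degree lower bound that match up to an arbitrarily small power of $d$.

\paragraph{Why Avoid Certificates?}
Certificates are known to exist for product, sub-Gaussian and log-concave distributions \cite{KSS,DHPTa,Sto}. Heavy-tailed data need have none of these structures, and a moment bound does not in general have a low-degree proof, even approximately \cite[Observation 1.2]{HT}. Checking such a bound amounts to approximating a $2\to q$ norm, a problem tied to small-set expansion \cite{BBHKSZ,HL}. It was therefore plausible that efficient estimators must pay a polynomial price when no certificate exists.

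\subsection{Results}

\paragraph{Hypercontractive distributions}
Our only distributional assumption is that the mean-zero vector $X$ satisfies $\E\ip{X,u}^8\le L^2(\E\ip{X,u}^2)^4$ for all $u\in\R^d$. We call such an $X$ \emph{hypercontractive} and regard $L$ as a constant. It is \emph{certifiably} hypercontractive if the difference of the two sides is a sum of squares of polynomials in $u$.

\subsubsection{Covariance Estimation}

Take $\|\Sigma\|\le1$ and $\delta=2^{-d}$ for the moment. Without limits on computation, the optimal error is $O(\sqrt{d/n})$ \cite{AZ,OR}. The efficient estimator of Minsker and Wei \cite{MinW} needs no certificate and has error $\tilde O(d/\sqrt n)$. With a certificate, one can do better.

\begin{theorem}[\cite{CHKRT}]\label{thm:old}
If $X$ is certifiably hypercontractive, a polynomial-time estimator achieves $\|\hat\Sigma-\Sigma\|\le\tilde O(d^{3/4}/\sqrt n)$ with probability $1-2^{-d}$.
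\end{theorem}

We weaken the hypothesis and strengthen the conclusion.

\begin{theorem}[Main theorem, informal; see Theorem~\ref{thm:main}]\label{thm:informal}
Fix $\gamma\in(0,1/4]$. If $X$ is hypercontractive, an estimator with running time $(nd)^{O(\log(1/\gamma))}$ achieves
\[
\|\hat\Sigma-\Sigma\|\le O\left(\sqrt{\frac dn}+\frac{d^{1+\gamma}}{n^{3/4}}\right)\quad\text{with probability } 1-2^{-d}.
\]
\end{theorem}

The error becomes small at about $d^{4/3}$ samples, compared with $d^{3/2}$ in Theorem~\ref{thm:old}. From about $d^2$ samples on, it equals the Gaussian error up to a constant.

For $k=\log(1/\delta)$ and effective rank $r=\Tr\Sigma/\|\Sigma\|$, Theorem~\ref{thm:main} implies the dimension-free bound
\begin{equation}\label{eq:general}
\|\hat\Sigma-\Sigma\|\le O(\|\Sigma\|)\sqrt{\frac{r+k}{n}}\left(1+\Big(\frac{k\,r^{1+\gamma}\log^8n}{n}\Big)^{1/4}\right).
\end{equation}
It continues to hold when an adversary replaces $k$ samples. The corresponding bound in \cite{CHKRT} is $\tilde O(\|\Sigma\|(k^{1/4}r^{1/2}+\sqrt k)/\sqrt n)$. Theorem~\ref{thm:main} is at least as good, up to logarithms, whenever $k\le r^{-\gamma}\sqrt{rn}$. For larger $k$ their bound can be smaller, when its hypothesis holds. As in \cite{CHKRT}, the estimator is given $\delta$, $L$, and rough values of $\|\Sigma\|$ and $\Tr\Sigma$.

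\subsubsection{Roadblock to Improved Error Rates: Rare-Spike Mixtures}

The hardness evidence in \cite{CHKRT} concerns median-of-means algorithms, and ours is not of that kind. The following obstruction applies to every estimator.

\begin{theorem}[Informal; see Theorem~\ref{thm:lower}]\label{thm:lower-informal}
Let $d^{4/3}\le n\le d^{2-\Omega(1)}$. Suppose an estimator has error $d^{1-\Omega(1)}/n^{3/4}$ with probability $1-2^{-d}$ on all certifiably hypercontractive distributions with $\|\Sigma\|\le1$. Then it solves a testing problem on which all polynomials of degree $d^{o(1)}$ fail.
\end{theorem}

This is evidence of hardness within the low-degree model. It matches our algorithm when $k$ and $r$ are comparable. For general $k$ it gives the term $\sqrt{kr}/n^{3/4}$, and we do not claim that \eqref{eq:general} is the best polynomial-time rate for all $k$.

\subsection{Techniques}

In this overview $k=r$ and $\|X\|^2\le r$, and we ignore logarithms.

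\paragraph{Sparse Eigenvalues}
It suffices to delete $O(k)$ samples so that every set $S$ of $k$ remaining samples has $\|\sum_{i\in S}x_ix_i^\top\|\lesssim ks$, where $s$ is slightly larger than $n^{1/4}$. The empirical covariance of what remains then has error $O(\sqrt{r/n}+ks/n)$. The difficulty is to verify this condition efficiently.

\paragraph{An SoS Bound with a Remainder}
We relax the search for $S$ and a direction $u$ to degree-$4$ SoS. On typical samples, we bound the relaxation by $ks$ plus a term involving the population quartic $\E\ip{X,u}^4$. A certificate would dispose of that term. Without one, we use only that the tensor $\E X^{\otimes4}$ has Frobenius norm $O(r)$. By duality we can then compute a tensor $W$ of bounded Frobenius norm such that $\ip{W,u^{\otimes4}}$ is large for every violating direction $u$.

\paragraph{Amplifying the Remainder}
Fix a violating pair $(S,u)$. Contracting $W$ with samples and coordinate vectors gives a polynomial-size list of directions. One of them, $v$, has $\ip{x_i,v}^2$ somewhat larger than usual on $S$. So $S$ meets a tail set $\{i:\ip{x_i,v}^2>h\}$ in many points. On that tail set the fourth moment tensor has Frobenius norm only $O(r/h^3)$. Repeating the argument there gives a better tensor and a better direction. Each round raises the advantage to the power $3/2$, so an initial advantage $r^\gamma$ becomes impossibly large after $O(\log(1/\gamma))$ rounds.

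\paragraph{From Certification to Deletion}
Hence, if a violating pair exists, one of these semidefinite programs has a larger value than typical samples allow. Its solution tells us how to choose a sample that is probably atypical. We delete that sample and repeat.

\subsection{Related Work}

\paragraph{Robust Statistics}
The closest rate in the literature is due to Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPTb}. For \emph{sub-Gaussian} data, they certify that an $\eta$ fraction of the samples contributes at most about $\sqrt\eta+\sqrt\eta\,(d^2/n)^{1/4}d^\gamma$ to the empirical covariance. At $\eta=d/n$ this has the shape of Theorem~\ref{thm:informal}. We take from them the idea of certifying sparse eigenvalues through Schatten norms. Duchi, Haque and Kuditipudi \cite{DHK} obtain constant error under $q$ bounded moments when $\eta\lesssim d^{-1/2-1/q}$. Our deletion step is a form of the filter of \cite{DKKLMS}.

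\paragraph{Certifiable Hypercontractivity}
Hopkins and Tiegel \cite{HT} show that any moment bound can be certified with a polynomial loss. Under eight moments this gives relative covariance error $d^{3/8}\eta^{3/4}$ from a large polynomial number of samples. The corresponding term of \eqref{eq:general}, in absolute error, is $r^{(1+\gamma)/4}\eta^{3/4}$. Frobenius norms and lists of directions built from contractions of the fourth moment tensor both appear in their algorithm. Here the tensors are dual solutions, and the construction is iterated on tail sets. Enumerating a few members of a hidden set is familiar from densest-subgraph algorithms \cite{BCCFV}.

\paragraph{Probabilistic Tools and Lower Bounds}
We use M\"obius inversion for traces as in \cite{Pis}, apply a matrix inequality one variable at a time as in \cite{HP}, and use perceptron-style sample compression \cite{LW}. Our hard instance is a variant of the planted sparse vector problem. Low-degree bounds for close relatives appear in \cite{MaoW,DHPTb}, and we include the short calculation for completeness.

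\section{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of an operator, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. Throughout, $n\ge2$ and $\ell=\log_2(2n)$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{SoS Basics}

A degree-$4$ pseudoexpectation is a linear functional $\pE$ on polynomials of degree at most $4$ with $\pE1=1$ and $\pE p^2\ge0$. It satisfies $g=0$ if $\pE gp=0$, and $g\ge0$ if $\pE gp^2\ge0$, for all $p$ for which these expressions are defined. It obeys the Cauchy--Schwarz inequality. Let $\cP_j$ be the compact convex set of degree-$4$ pseudoexpectations in $w\in\R^n$ and $u\in\R^d$ satisfying
\[
w_i^2=w_i\ \ (i\le n),\qquad \textstyle\sum_iw_i\le j,\qquad\|u\|^2=1 .
\]
Evaluation at an actual solution belongs to $\cP_j$. For $\pE\in\cP_j$ and $y\in\R^d$,
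\begin{equation}\label{eq:basic}
0\le\pE w_iw_{i'}\le\pE w_i,\qquad\pE\big(\textstyle\sum_iw_i\big)^2\le j^2,\qquad0\le\pE w_i\ip{y,u}^2\le\pE\ip{y,u}^2\le\|y\|^2 .
\end{equation}

\subsection{Hypercontractive Distributions}

\begin{definition}
A mean-zero vector $X$ with covariance $\Sigma$ is \emph{$L$-hypercontractive} if $\E\ip{X,u}^8\le L^2(u^\top\Sigma u)^4$ for every $u$. Its effective rank is $\mathrm r(\Sigma)=\Tr\Sigma/\|\Sigma\|$.
\end{definition}

Minkowski's inequality gives $\E\|X\|^8\le L^2(\Tr\Sigma)^4$. We will cut $X$ into pieces of the following kind, which need not be centered.

\begin{definition}
A random vector $x$ is \emph{$(r,N,P)$-regular} if $\|x\|^2\le r$ always, $n\E\ip{x,u}^8\le N\|u\|^8$ for every $u$, and $n\Pr(x\ne0)\le P$.
\end{definition}

\subsection{Random Matrices and Concentration}

\begin{fact}[{\cite[Theorem 5.1]{Tro}}]\label{fact:tropp}
Independent positive semidefinite $D\times D$ matrices $\Gamma_i$ satisfy $\E\|\sum_i\Gamma_i\|\le2\|\sum_i\E\Gamma_i\|+C\log(2D)\,\E\max_i\|\Gamma_i\|$.
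\end{fact}

\begin{fact}[{Two-point inequality \cite[Theorem 3.1.1]{Tal}}]\label{fact:tal}
Let $x=(x_1,\dots,x_n)$ have independent entries, and let $\Pr(x\in\mathcal A)\ge1/2$. With probability at least $1-2^{2-m}$, there are $x',x''\in\mathcal A$ such that $x_i\in\{x_i',x_i''\}$ for all but at most $m$ indices.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{AZ}}]\label{fact:az}
Let $X_1,\dots,X_n$ be i.i.d.\ and $L$-hypercontractive, and put $\bar X_i=X_i\mathbf 1[\|X_i\|^4\le n\|\Sigma\|\Tr\Sigma]$. There is $c_L$ such that, if $n\ge c_L\mathrm r(\Sigma)$, then
$\E\|\sum_i(\bar X_i\bar X_i^\top-\E\bar X_i\bar X_i^\top)\|\le c_L\|\Sigma\|\sqrt{n\,\mathrm r(\Sigma)}$. We take $c_L\ge64$.
\end{fact}

\begin{fact}[\cite{Bou}]\label{fact:bou}
Let $x_i$ be i.i.d., and let $Z=\sup_f|\sum_{i\le n}(f(x_i)-\E f(x_i))|$ over a separable class with $0\le f\le\tau$ and $\E f^2\le V$. With probability at least $1-e^{-k}$, we have $Z\le C(\E Z+\sqrt{nVk}+\tau k)$.
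\end{fact}

\section{Degree-$4$ SoS for Uncertified Distributions}\label{sec:sos}

This section defines the programs that the algorithm solves and bounds their values on typical samples.

\paragraph{Setup and parameters}
Given $y_1,\dots,y_n\in\R^d$ and $\pE\in\cP_j$, define the \emph{scores} $c_i=\pE w_i\ip{y_i,u}^2\ge0$ and put $\Phi=\|\pE u^{\otimes4}\|_F$. For $I\subseteq[n]$, let $\trim_m(I)$ be the sum of the scores in $I$ after the $m$ largest are discarded.

\begin{definition}
A \emph{test} is a tuple $(I,j,m,F')$. Its \emph{value} on $y_1,\dots,y_n$ is
\[
\val(I,j,m,F')=\max_{\pE\in\cP_j}\frac{\trim_m(I)}{j+F'\Phi}.
\]
\end{definition}

Fix reals $1\le r\le n$ and $N\ge r$, integers $k,T\ge1$, and a sufficiently large absolute constant $C_*$. Let $\gamma=(2/3)^T$, let $\rho$ be the least power of two that is at least $C_*\ell(r+k)$, and set
\begin{equation}\label{eq:params}
\mu=34\ell\rho+8kr^\gamma,\qquad s=\Big(\frac{C_*rN\mu^2}{k^3}\Big)^{1/4},\qquad F=\frac{C_*rN}{s^2}.
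\end{equation}
These choices give
\begin{equation}\label{eq:relations}
ks=(C_*krN)^{1/4}\sqrt\mu,\qquad F\mu^2=k^3s^2,\qquad s^4\ge rN/k .
\end{equation}
A \emph{level} is a power of two $h\in[1,r]$. There are at most $\ell$ levels. For a unit vector $v$, put $I(v,h)=\{i:\ip{y_i,v}^2>h\}$.

\begin{lemma}[Main lemma]\label{lem:main}
Let $y_1,\dots,y_n$ be i.i.d.\ and $(r,N,N)$-regular. With probability at least $1-n^{-2}$,
\[
\val([n],k,0,F)\le\frac s{32}\qquad\text{and}\qquad\val\Big(I(v,h),\,j,\,\frac{\rho}{2h},\,\frac F{h^3}\Big)\le\frac s{32}
\]
simultaneously for all unit vectors $v$, all levels $h$, and all $j\ge\rho/h$.
\end{lemma}

We deduce this from a bound for a single distribution, proved in the next two subsections.

\begin{lemma}[SoS bound with a remainder]\label{lem:remainder}
Let $x_1,\dots,x_n$ be i.i.d.\ and $(r,N,P)$-regular, and put $\nu=\sqrt{NP}$. Let $m\ge1$ be an integer. With probability at least $1-2^{2-m}$, for all $j\ge1$ and $\pE\in\cP_j$, the scores of $x_1,\dots,x_n$ satisfy
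\begin{equation}\label{eq:remainder}
\trim_m([n])\le C\left(\sqrt{jr\sqrt{\nu P}\,\Phi}+\sqrt{j\ell r\sqrt\nu}+j^{1/4}r\right).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Apply Lemma~\ref{lem:remainder} with $P=N$, $j=k$ and $m=\lceil6\ell\rceil$. Each discarded score is at most $r$. So, except with probability $n^{-4}$,
\[
\sum_ic_i\le C\Big(\sqrt{krN\Phi}+\sqrt{k\ell r\sqrt N}+\ell k^{1/4}r\Big).
\]
The first term equals $s\sqrt{kF\Phi/C_*}$. Since $\mu\ge\ell^2(r+k)$ and $N\ge r$, each of the other two is at most $(krN)^{1/4}\sqrt\mu=ks/C_*^{1/4}$. The first claim follows for large $C_*$.

Now fix a level $h$. Put $p=\lfloor4r/h\rfloor$ and $m=\lceil2^{19}\ell(r+k)/h\rceil$, so that $p+m\le\rho/(2h)$. By Lemma~\ref{lem:compress}, each $I(v,h)$ is contained in a set $I'=\{i:\ip{y_i,v'}^2>h/4\}$, where
\[
v'=\frac{\sqrt h}{2r}\sum_{t\le p}\epsilon_ty_{i_t},\qquad\epsilon_t\in\{0,\pm1\},\qquad\|v'\|\le2 .
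\]
There are at most $(3n)^p\le2^{8\ell r/h}$ choices of indices and signs. Fix one, condition on the $y_{i_t}$, and suppose $\|v'\|\le2$. For the remaining indices, the vectors $y_i\mathbf 1[i\in I']$ are i.i.d. By Markov's inequality they are $(r,N,P)$-regular with $P=2^{16}N/h^4$.

If $h^3\ge N/k$, then $m\ge6P$. By the Chernoff bound, at most $m$ of the remaining indices lie in $I'$, except with probability $2^{-m}$. In that case $\trim_{p+m}(I')=0$.

If $h^3<N/k$, add fresh copies to restore the sample size to $n$ and apply Lemma~\ref{lem:remainder} with $\nu=2^8N/h^2$. Except with probability $2^{2-m}$,
\[
\trim_{p+m}(I')\le C\Big(\sqrt{jrN\Phi/h^3}+\sqrt{j\ell r\sqrt N/h}+j^{1/4}r\Big).
\]
The first term is at most $s(j+F\Phi/h^3)/\sqrt{C_*}$. For $j\ge\rho/h$, the last relation in \eqref{eq:relations} gives
\[
\frac{\ell r\sqrt N}{h}\le\frac{s^2\ell\sqrt{rk}}h\le\frac{s^2j}{C_*},\qquad\frac{r^4}{s^4j^3}\le\frac{r^3kh^3}{N\rho^3}\le C_*^{-3}.
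\]
So the other two terms are at most $sj/\sqrt{C_*}$. For large $C_*$ this proves the required bound for $I'$, and hence for its subsets.

A union bound over indices and signs leaves failure probability at most $n^{-4}$ for each level. The total is at most $(\ell+1)n^{-4}\le n^{-2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:remainder}}

It is enough to prove \eqref{eq:remainder} for the untrimmed sum with probability $1/2$. Fact~\ref{fact:tal} then covers all but $m$ samples by two lists with this property, which doubles $C$.

\paragraph{Reducing the dimension}
Let $Q$ project onto the eigenvectors of $\E xx^\top$ with eigenvalue above $n^{-2}$. Its rank is at most $rn^2\le n^3$. The vectors $z_i=x_i-Qx_i$ satisfy $\E\ip{z_1,z_2}^2\le r/n^2$. Splitting their Gram matrix into its diagonal and off-diagonal parts gives $\E\|\sum_iz_iz_i^\top\|\le r+\sqrt r$. So with probability $7/8$ their scores sum to at most $16r$, for every $\pE$. The score of $x_i$ is at most twice the sum of the scores of $Qx_i$ and $z_i$, and $Qx$ is still $(r,N,P)$-regular. We may therefore assume that $x$ lies in a subspace of dimension at most $n^3$, and prove the bound with probability $5/8$.

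\paragraph{Moments}
Let $x'$ be an independent copy of $x$, and put $\beta=\sqrt r\,\nu^{1/4}$. Regularity and H\"older's inequality give, for all $y,z$,
\begin{equation}\label{eq:moments}
n\E\ip{x,y}^2\ip{x,z}^2\le\nu\|y\|^2\|z\|^2,\qquad n^2\E\ip{x,x'}^8\le NPr^4=\beta^8 .
\end{equation}
The first inequality also gives
\begin{equation}\label{eq:frob}
\|n\E x^{\otimes4}\|_F^2=n^2\E\ip{x,x'}^4\le\nu Pr^2 .
\end{equation}
Let $Z=\max_i\sum_{i'\ne i}\ip{x_i,x_{i'}}^4$. Given $x_i$, the $i$th sum has mean at most $\nu r^2=\beta^4$. The expected conditional variances add up to at most $\beta^8$. Hence $\E Z\le2\beta^4$.

\paragraph{Splitting $xx^\top$}
Write $A=xx^\top$, and let $\cC$ be the positive semidefinite operator $U\mapsto n\E\ip{A,U}A$ on matrices. Let $\Pi$ project onto its eigenspaces with eigenvalue above $\sqrt\ell\beta^2$. Define the symmetric matrices
\[
H=\Pi A,\qquad B=A-H,\qquad\xi=\cC^{-1/2}H,
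\]
and write $A_i,H_i,B_i,\xi_i$ for their values at $x_i$. By \eqref{eq:moments}, $\ip{A,\cC A}\le\beta^4$. Therefore
\begin{equation}\label{eq:H}
\|H\|_F\le\beta,\qquad\|\xi\|_F^2\le1/\ell,\qquad|y^\top Hz|=|\ip{\xi,\cC^{1/2}yz^\top}|\le\sqrt\nu\,\|y\|\|z\| .
\end{equation}
As operators on matrices, $n\E\,\xi\otimes\xi=\Pi$. By Fact~\ref{fact:tropp}, the quantity $\kappa=\|\sum_i\xi_i\otimes\xi_i\|$ has $\E\kappa\le C$.

Let $\cB$ be the $n^2\times n^2$ matrix whose entry in row $(i_1,i_3)$ and column $(i_2,i_4)$ is $\Tr(B_{i_1}B_{i_2}B_{i_3}B_{i_4})$ if the four indices are distinct, and zero otherwise.

\begin{lemma}[Four-cycles]\label{lem:cycle}
$\E\|\cB\|\le C\ell^2\beta^4$.
\end{lemma}

We prove this below. By Markov's inequality, with probability $5/8$ we have $\kappa\le C$ and $\max(Z,\|\cB\|)\le b^4$, where $b=C\sqrt\ell\beta\ge\beta$. Assume this event and fix $\pE\in\cP_j$.

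\paragraph{The contribution of $H$}
We have $\sum_i\ip{H_i,U}^2\le\kappa\ip{U,\cC U}$ as quadratic forms in $U$. By Cauchy--Schwarz and \eqref{eq:frob},
\[
\Big(\pE\sum_iw_i\,u^\top H_iu\Big)^2\le j\,\pE\sum_i\ip{H_i,uu^\top}^2\le j\kappa\ip{n\E x^{\otimes4},\pE u^{\otimes4}}\le Cjr\sqrt{\nu P}\,\Phi .
\]

\paragraph{The contribution of $B$}
Put $Y=\sum_iw_iB_i$ and $V=\sum_iw_i^2B_i^2$. Two applications of Cauchy--Schwarz give $(\pE u^\top Yu)^4\le(\pE\ip{Y^2,uu^\top})^2\le\pE\Tr Y^4$. By Lemma~\ref{lem:trace} and \eqref{eq:basic},
\[
\pE\Tr Y^4\le2\,\pE(w\otimes w)^\top\cB(w\otimes w)+118\,\pE\Tr V^2\le2j^2b^4+118\,\pE\Tr V^2 .
\]
Since $B_i^2\preceq2(rA_i+H_i^2)$ and $\pE w_iw_{i'}\ge0$,
\[
\pE\Tr V^2\le4\,\pE\Big\|\sum_iw_i(rA_i+H_i^2)\Big\|_F^2\le8jr^4+8\sum_{i\ne i'}\pE[w_iw_{i'}]\,r^2\ip{x_i,x_{i'}}^2+8j^2\beta^4 .
\]
Now use $2r^2\ip{x_i,x_{i'}}^2\le b^4+r^4\ip{x_i,x_{i'}}^4/b^4$, together with \eqref{eq:basic} and $Z\le b^4$. The sum over $i\ne i'$ is then at most $(j^2b^4+jr^4)/2$. Thus $\pE u^\top Yu\le C(\sqrt j\,b+j^{1/4}r)$. Adding the two contributions proves the lemma.\qed

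\subsection{Proof of Lemma~\ref{lem:cycle}}

For finite families $\mathbf G^1,\dots,\mathbf G^4$ of symmetric matrices, let $\cM(\mathbf G^1,\dots,\mathbf G^4)$ have entry $\Tr(G^1_{a_1}G^2_{a_2}G^3_{a_3}G^4_{a_4})$ in row $(a_1,a_3)$ and column $(a_2,a_4)$. Its norm is unchanged by cyclic rotation of the four positions.

\paragraph{A deterministic bound}
Call a family $\mathbf G$ \emph{flat} if, for all $U,y,z$,
\[
\sum_a\ip{G_a,U}^2\le\beta^2\|U\|_F^2,\qquad\sum_a(y^\top G_az)^2\le\nu\|y\|^2\|z\|^2 .
\]
Call it a \emph{point} if it consists of one matrix $yy^\top$ with $\|y\|^2\le r$. Suppose each of the four families is flat or a point, and cyclically adjacent points have inner product at most $\tau$ in absolute value, where $\tau\ge\beta$. We claim that
\begin{equation}\label{eq:flat}
\|\cM(\mathbf G^1,\dots,\mathbf G^4)\|\le\tau^4 .
\end{equation}
For a flat family in position $g$, let $R_g$ be the matrix whose rows are the vectorized $G^g_a$, and let $V_g(y)$ have columns $G^g_ay$. Then $\|R_g\|\le\beta$ and $\|V_g(y)\|\le\min(\beta,\sqrt\nu)\|y\|$. Recall that $r\sqrt\nu=\beta^2$. Up to rotation there are six cases.
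\begin{itemize}
\item No points. Then $\cM$ is $R_1\otimes R_3$ times a permutation matrix times $(R_2\otimes R_4)^\top$, so its norm is at most $\beta^4$.
\item One point $y$, in position $1$. Then $\cM=R_3(V_2(y)\otimes V_4(y))$ has norm at most $\beta\cdot\beta\sqrt\nu r=\beta^4$.
\item Points $y,z$ in positions $1,3$. Then $\cM$ is a row with entries $(y^\top G^2_{a_2}z)(z^\top G^4_{a_4}y)$, of norm at most $\nu r^2=\beta^4$.
\item Points $y,z$ in positions $1,2$. Then $\cM=\ip{y,z}V_3(z)^\top V_4(y)$ has norm at most $\tau\beta^3$.
\item Points $y,z,z'$ in positions $1,2,3$. Then $\cM$ is a row with entries $\ip{y,z}\ip{z,z'}\,y^\top G^4_{a_4}z'$, of norm at most $\tau^2\beta^2$.
\item Four points. Then $\cM$ is a product of four inner products.
\end{itemize}
This proves \eqref{eq:flat}.

\paragraph{Decoupling}
Color $[n]$ uniformly at random with four colors, and keep only the entries of $\cB$ in which $i_g$ has color $g$ for each $g$. The average over colorings is $\cB/256$. For a fixed coloring, the retained block is distributed as a submatrix of $\cM(\mathbf B^1,\dots,\mathbf B^4)$, where the families $\mathbf B^g=(B^g_i)_{i\le n}$ come from four independent samples. Hence $\E\|\cB\|\le256\,\E\|\cM(\mathbf B^1,\dots,\mathbf B^4)\|$.

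\paragraph{Removing one sample at a time}
Let $\mathbf E=(\sqrt{\lambda_a}U_a)_a$, where $(\lambda_a,U_a)$ runs over orthonormal eigenpairs of $\cC$ with $0<\lambda_a\le\sqrt\ell\beta^2$. Then $\sum_aE_a\otimes E_a=n\E B\otimes B\preceq\cC$. By \eqref{eq:moments}, $\ell^{-1/4}\mathbf E$ is flat.

We replace the families in turn, each by $\mathbf E$ or by one of its members. Suppose positions before $g$ have been treated, and let $\iota$ list the indices of the members chosen. Write $\cM_\iota(\mathbf G)$ for the matrix with $\mathbf G$ in position $g$, transposed if necessary so that this position indexes rows. The matrix
\[
\Gamma(\mathbf G)=\bigoplus_\iota\cM_\iota(\mathbf G)^\top\cM_\iota(\mathbf G)
\]
has dimension $n^{O(1)}$ and depends linearly on $\sum_aG_a\otimes G_a$. Conditionally on the other samples, $\Gamma(\mathbf B^g)=\sum_i\Gamma(\{B^g_i\})$ is a sum of independent positive semidefinite matrices, with mean $\Gamma(\mathbf E)$. Fact~\ref{fact:tropp} gives
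\[
\E\max_\iota\|\cM_\iota(\mathbf B^g)\|^2\le2\,\E\max_\iota\|\cM_\iota(\mathbf E)\|^2+C\ell\,\E\max_{\iota,i}\|\cM_\iota(\{B^g_i\})\|^2 .
\]
After four steps,
\[
\E\|\cM(\mathbf B^1,\dots,\mathbf B^4)\|^2\le C\sum_{J\subseteq[4]}\ell^{|J|}\,\E\max_\iota\|\cM_{J,\iota}\|^2,
\]
where $\cM_{J,\iota}$ has single members in the positions of $J$ and $\mathbf E$ elsewhere.

Each member $B=xx^\top-H$ is a point minus a flat family, by \eqref{eq:H}. Let $\tau$ be the maximum of $\beta$ and the absolute inner products between vectors from adjacent samples. By \eqref{eq:moments}, $\E\tau^8\le5\beta^8$. By \eqref{eq:flat}, $\|\cM_{J,\iota}\|\le16\,\ell^{(4-|J|)/4}\tau^4$. So the last display is at most $C\ell^4\beta^8$.\qed

\section{Covariance estimation}\label{sec:cov}

\begin{theorem}\label{thm:main}
Let $X$ be $L$-hypercontractive with covariance $\Sigma\neq0$. Let $k,T\ge1$ be integers and $\gamma=(2/3)^T$. Algorithm~\ref{alg:estimate} receives $L,k,T$, numbers $\sigma^2\in[\|\Sigma\|,2\|\Sigma\|]$ and $r\in[\mathrm r(\Sigma),2\mathrm r(\Sigma)]$, and $n$ i.i.d.\ copies of $X$, of which an adversary may replace any $k$. It runs in time $(nd)^{O(T)}$. With probability at least $1-3e^{-k}$,
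\[
\|\hat\Sigma-\Sigma\|\le C_L\|\Sigma\|\left(\sqrt{\frac{r+k}n}+\log^2(2n)\,\frac{(kr)^{1/4}\sqrt{r+kr^\gamma}}{n^{3/4}}\right),
\]
where $C_L$ depends only on $L$.
\end{theorem}

This implies \eqref{eq:general} after renaming $\gamma$. For Theorem~\ref{thm:informal}, take $k=d+2$, which makes the second term $O(\ell^2d^{1+\gamma/2}/n^{3/4})$. If $n\le d^3$, then $\ell^2=O(d^{\gamma/2})$. If $n>d^3$ and $\gamma\le1/4$, the second term is $O(\sqrt{d/n})$. Taking $T$ of order $\log\log r$ removes the factor $r^\gamma$, in time $(nd)^{O(\log\log r)}$.

The proof has two steps.
\begin{enumerate}
\item In Section~\ref{sec:certify} we show that a list which passes a polynomial number of tests has small sparse eigenvalues. This step is deterministic.
\item In Section~\ref{sec:filter} we show that $O(k)$ deletions make all tests pass, and that the remaining samples have an accurate empirical covariance.
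\end{enumerate}

\subsection{Certifying Sparse Eigenvalues}\label{sec:certify}

Let $y_1,\dots,y_n$ be arbitrary vectors with $\|y_i\|^2\le r$, and let $K\subseteq[n]$. With the parameters \eqref{eq:params}, the \emph{root test} is $(K,k,0,F)$. The \emph{tail tests} of a unit vector $v$ are
\[
\big(K\cap I(v,h),\ j,\ 4\rho/h,\ F/h^3\big)\qquad\text{for all levels $h$ and integers }16\rho/h\le j\le k .
\]
A test \emph{passes} if its value is at most $s/4$.

To run a test $(I,j,m,F')$, we compute a saddle point of
\[
\trim_m(I)-\tfrac s4\big(j+\ip{W,\pE u^{\otimes4}}\big),
\]
maximizing over $\pE\in\cP_j$ and minimizing over symmetric $4$-tensors with $\|W\|_F\le F'$. This function is concave in $\pE$ and affine in $W$, and the problem is a semidefinite program of polynomial size. If the test fails, we obtain $\pE$ with $\trim_m(I)>\frac s4(j+F'\Phi)$. If it passes, the minimax theorem gives a \emph{witness} $W$ for which the function is nonpositive at every $\pE$. Evaluating at the indicator of a set $S\subseteq I$ with $|S|\le j$ and a unit vector $u$, we get
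\begin{equation}\label{eq:witness}
\min_{|E|\le m}\sum_{i\in S\setminus E}\ip{y_i,u}^2\ge\tfrac34js\quad\Longrightarrow\quad\ip{W,u^{\otimes4}}\ge j .
\end{equation}
An exact solution gives $2j$ on the right. So it suffices to solve each program to additive accuracy $s/100$, declaring failure only when a violating $\pE$ is found.

For a witness $W$, let $\cV(W)$ consist of the normalizations of the nonzero vectors $W(z,z',z'',\cdot)$, where $z,z',z''$ range over $y_1,\dots,y_n$ and the coordinate vectors. It has at most $(n+d)^3$ elements.

\begin{algorithm}[H]
\caption{Certify}\label{alg:certify}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_1,\dots,y_n$, a set $K$, and parameters $r,N,k,T$
\State Whenever a test below fails, stop and return it together with its $\pE$
\State Run the root test, and set $\cV_1\gets\cV(W)$ for its witness $W$
\For{$t=1,\dots,T$}
\State Run all tail tests of all $v\in\cV_t$
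\State $\cV_{t+1}\gets$ the union of $\cV(W)$ over the witnesses of these tests
\EndFor
\State \textbf{Return:} \textsc{pass}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Amplification]\label{lem:sound}
If Algorithm~\ref{alg:certify} returns \textsc{pass}, then $\|\sum_{i\in S}y_iy_i^\top\|\le2ks$ for every $S\subseteq K$ with $|S|\le k$.
\end{lemma}

\begin{proof}
Suppose not. Choose $S\subseteq K$ with $|S|\le k$ and a unit vector $u$ to maximize $\sum_{i\in S}(\ip{y_i,u}^2-s)$. The maximum exceeds $ks$. Optimality of $S$ gives $\ip{y_i,u}^2\ge s$ for all $i\in S$. Optimality of $u$ makes it a top eigenvector of $M=\sum_{i\in S}y_iy_i^\top$, so $M\succeq ks\,uu^\top$. Define
\[
\zeta_t=\frac1\mu\max_{v\in\cV_t}v^\top Mv,
\]
with $\zeta_t=0$ if $\cV_t$ is empty. Since $\|M\|\le kr$ and $\mu\ge8k$, we have $\zeta_t\le r/8$ for all $t$.

\emph{From tensors to directions.} Let $W$ be a witness with $\cV(W)\subseteq\cV_t$. For $0\le g\le4$, let $D_g$ be the sum of $W(z_1,\dots,z_4)^2$, where the first $g$ arguments range over $(y_i)_{i\in S}$ and the others over the coordinate vectors. Fixing all arguments except the $g$th leaves a vector $z$ that is zero or a multiple of an element of $\cV_t$. Hence $\sum_{i\in S}\ip{z,y_i}^2\le\mu\zeta_t\|z\|^2$, and summing gives $D_g\le\mu\zeta_tD_{g-1}$. Also $D_0=\|W\|_F^2$ and $D_4=\ip{W,M^{\otimes4}W}\ge(ks)^4\ip{W,u^{\otimes4}}^2$. Using \eqref{eq:relations},
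\begin{equation}\label{eq:contract}
\ip{W,u^{\otimes4}}\le\frac{\mu^2\zeta_t^2}{k^2s^2}\|W\|_F=k\,\zeta_t^2\,\frac{\|W\|_F}F .
\end{equation}
For the root witness, \eqref{eq:witness} gives $\ip{W,u^{\otimes4}}\ge k$. Therefore $\zeta_1\ge1$.

\emph{From directions to better tensors.} Let $t\le T$, suppose $\zeta_t\ge1$, and let $v\in\cV_t$ attain $\zeta_t$. Put $j_h=|S\cap I(v,h)|\le k$. If $j_h\ge16\rho/h$, then the tail test of $v$ with level $h$ and $j=j_h$ was run. It discards at most $j_h/4$ scores, so \eqref{eq:witness} applies to $S\cap I(v,h)$. Its witness has norm at most $F/h^3$, so \eqref{eq:contract} gives $j_h\le k\zeta_{t+1}^2/h^3$. In every case,
\[
j_h\le16\rho/h+k\min(1,\zeta_{t+1}^2/h^3).
\]
Any $a\in[0,r]$ is at most $1$ plus the sum of the levels below $a$. Consequently
\[
\mu\zeta_t=\sum_{i\in S}\ip{y_i,v}^2\le k+\sum_hhj_h\le k+16\ell\rho+k\sum_h\min\Big(h,\frac{\zeta_{t+1}^2}{h^2}\Big)\le\frac\mu2+4k\,\zeta_{t+1}^{2/3}.
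\]
Since $\zeta_t\ge1$ and $\mu\ge8kr^\gamma$, this yields $\zeta_{t+1}\ge(r^\gamma\zeta_t)^{3/2}\geq 1$. By induction, $\zeta_{T+1}\ge r^{\gamma(3/2)^T}=r$, a contradiction.
\end{proof}

\subsection{Filtering for Covariance Estimation}\label{sec:filter}

Rescale so that $\sigma=1$. Then $\frac12\le\|\Sigma\|\le1$ and $\Tr\Sigma\le r$. If $n<c_L(r+k)$, the zero matrix satisfies the theorem, so assume $n\ge c_L(r+k)$.

Let $J=\lfloor\frac14\log_2(n/r)\rfloor$. Shell $0$ is the set $\{\|y\|^2\le r\}$, and for $1\le a\le J$, shell $a$ is $\{2^{a-1}r<\|y\|^2\le2^ar\}$. Define
\[
y^{(a)}=2^{-a/2}\,y\,\mathbf 1[y\in\text{shell }a],\qquad N_a=16^{1-a}L^2n\ge r .
\]
By hypercontractivity and Markov's inequality for $\|X\|^8$, the vector $X^{(a)}$ is $(r,N_a,N_a)$-regular. Let $s_a$ be the value of $s$ in \eqref{eq:params} at $N=N_a$. We write $X_i$ for the original samples and $Y_i$ for the input.

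\begin{algorithm}[H]
\caption{Estimate Covariance}\label{alg:estimate}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y_1,\dots,Y_n$ in units where $\sigma=1$, and $L,r,k,T$
\State If $n<c_L(r+k)$, return $0$. Otherwise set $K\gets[n]$
\While{Algorithm~\ref{alg:certify}, run on $(Y_i^{(a)})_i$ and $K$ with $N=N_a$, fails for some $a\le J$}
\State Let $(I,j,m,F')$ be the failed test, with scores $c_i$
\State Let $c^*$ be the $(m+1)$st largest score in $I$
\State Delete from $K$ one $i\in I$, chosen with probability proportional to $\min(c_i,c^*)$
\EndWhile
\State \textbf{Return:} $\hat\Sigma=\frac1n\sum_{i\in K}Y_iY_i^\top\mathbf 1[\|Y_i\|^2\le2^Jr]$
\end{algorithmic}
\end{algorithm}

There are at most $n$ deletions, and each call to Algorithm~\ref{alg:certify} solves $(nd)^{O(T)}$ programs. This gives the running time.

\begin{lemma}\label{lem:filter}
With probability at least $1-2e^{-k}$, Algorithm~\ref{alg:estimate} deletes at most $20k$ indices.
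\end{lemma}

\begin{proof}
Call a sample \emph{typical} if all its shells satisfy the conclusion of Lemma~\ref{lem:main}. This has probability at least $1-\ell n^{-2}\ge1/2$. Apply Fact~\ref{fact:tal} with $m=4k$. With probability at least $1-e^{-k}$, there are typical samples $X',X''$ such that $G=\{i:Y_i\in\{X_i',X_i''\}\}$ omits at most $5k$ indices. Condition on such an input.

Consider any root or tail test $(I,j,m,F')$ on shell $a$. Split $I\cap G$ into indices that agree with $X'$ and indices that agree with $X''$. Lemma~\ref{lem:main} holds for all directions and bounds each part after $m/8$ scores are discarded. Thus, for every $\pE\in\cP_j$,
\[
\trim_{m/4}(I\cap G)\le\tfrac{s_a}{16}(j+F'\Phi).
\]
For the $\pE$ of a failed test, the right side is less than $\frac14\trim_m(I)$. In particular $c^*$ exists and is positive, and
\[
\sum_{i\in I\cap G}\min(c_i,c^*)\le\frac m4c^*+\frac14\trim_m(I)=\frac14\sum_{i\in I}\min(c_i,c^*).
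\]
So each deletion falls outside $G$ with conditional probability at least $3/4$, and at most $5k$ deletions can do so. The probability of reaching $20k$ deletions is at most $\Pr(\mathrm{Bin}(20k,3/4)\le5k)\le e^{-10k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_i$ and $y_i$ be $X_i$ and $Y_i$, set to zero when the squared norm exceeds $R=2^Jr$. Note that $\frac12r^{3/4}n^{1/4}\le R\le r^{3/4}n^{1/4}$. Put
\[
\lambda=\sqrt{nk}+\sum_{a\le J}2^{a+1}ks_a,\qquad\tau=\lambda/k .
\]
Since $2^aN_a^{1/4}$ does not depend on $a$, \eqref{eq:relations} gives
\begin{equation}\label{eq:lambda}
\lambda\le\sqrt{nk}+C_L\ell^2(krn)^{1/4}\sqrt{r+kr^\gamma}.
\end{equation}

Fix a unit vector $u$, and let $f_u(y)=\min(\ip{y,u}^2,\tau)$. Apply Lemma~\ref{lem:sound} to each shell at termination. Any $k$ of the numbers $\ip{y_i,u}^2$ with $i\in K$ then sum to at most $\lambda$. So fewer than $k$ of them exceed $\tau$, and these sum to at most $\lambda$. Hence $n\,u^\top\hat\Sigma u$ is within $\lambda$ of $\sum_{i\in K}f_u(y_i)$. On the event of Lemma~\ref{lem:filter}, at most $21k$ samples were deleted or replaced. Therefore, for every unit $u$,
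\begin{equation}\label{eq:compare}
\Big|n\,u^\top\hat\Sigma u-\sum_{i\le n}f_u(x_i)\Big|\le22\lambda .
\end{equation}

Next, $\E\ip{X,u}^4\le L$ and $\Pr(\|X\|^2>R)\le16L^2r/n$. So the two truncations cause a bias of
\begin{equation}\label{eq:bias}
0\le u^\top\Sigma u-\E f_u(x_1)\le4L^{3/2}\sqrt{r/n}+L/\tau\le C_L\sqrt{(r+k)/n}.
\end{equation}

Finally let $Z=\sup_u|\sum_i(f_u(x_i)-\E f_u(x_i))|$, and let $\epsilon_i$ be independent signs. Since $n\ge64r$, our truncation level is below that of Fact~\ref{fact:az}. Symmetrization and contraction give
\[
\E Z\le4\,\E\Big\|\sum_i\epsilon_ix_ix_i^\top\Big\|\le4\,\E\Big\|\sum_i\epsilon_i\bar X_i\bar X_i^\top\Big\|\le8\,\E\Big\|\sum_i(\bar X_i\bar X_i^\top-\E\bar X_i\bar X_i^\top)\Big\|+4\sqrt n\le C_L\sqrt{nr}.
\]
By Fact~\ref{fact:bou}, $Z\le C_L(\sqrt{nr}+\lambda)$ with probability $1-e^{-k}$. Combining this with \eqref{eq:lambda}, \eqref{eq:compare} and \eqref{eq:bias} proves the theorem.
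\end{proof}

\section{Roadblock to Information-Theoretic Optimality: Rare-Spike Mixtures}

\begin{definition}[Rare-Spike Mixtures]
Let $0<\eta\le1/2$ and $\theta>0$ satisfy $\eta\theta\le1/4$. Let $\omega$ equal $\theta$ with probability $\eta$, and $-\eta\theta/(1-\eta)$ otherwise. Given $y_1,\dots,y_n\in\R^d$, the task is to distinguish two cases.
\begin{itemize}
\item \textsc{null}: the $y_i$ are i.i.d.\ $\cN(0,\Id)$.
\item \textsc{planted}: $v$ is uniform in $\{\pm1/\sqrt d\}^d$, the $\omega_i$ are independent copies of $\omega$, and $y_i\sim\cN(0,\Id+\omega_ivv^\top)$ independently.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $16\sqrt n\log n\le k\le n$, and $\eta=k/(16n\log n)$.
\begin{enumerate}
\item Suppose an estimator has error at most $\eta\theta/4$ with probability $1-3e^{-k}$ on every certifiably $60$-hypercontractive distribution with $\|\Sigma\|=1$ and $\Sigma\succeq\Id/2$. Then one call to it distinguishes the two cases with error probability $O(e^{-\eta n/3})$.
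\item Suppose $\theta^2\le\epsilon d/(D\eta\sqrt n)$ with $\epsilon\le1/2$. Then every polynomial $f$ of degree at most $D$ with null mean $0$ and null variance $1$ has $(\E_{\textsc{planted}}f)^2\le e^{8\epsilon^2}-1$.
\end{enumerate}
\end{theorem}

The largest $\theta$ allowed here has $\eta\theta=\min\big(\frac14,\ \sqrt{kd}\,n^{-3/4}\sqrt{\epsilon/(16D\log n)}\big)$. Taking $k=\lfloor d\log2\rfloor$, $D=d^{o(1)}$ and $\epsilon=1/\log d$ gives Theorem~\ref{thm:lower-informal}.

\begin{proof}
(1) Fix $v$. Let $Q_v$ be the mixture of the same two Gaussians, with the weight of the spike reduced to $\eta/n^2$. Its covariance is $\Id-\alpha vv^\top$ with $\frac34\eta\theta\le\alpha\le\frac12$. Since $\eta\ge n^{-1/2}$, we have $(1+\theta)^4\le n^2$. Under $Q_v$, therefore,
\[
\E\ip{X,u}^8=105\,\E(\|u\|^2+\omega\ip{u,v}^2)^4\le210\|u\|^8\le60^2(u^\top\Sigma u)^4 .
\]
Each inequality compares fourth powers of ordered positive semidefinite quadratic forms, so it has an SoS proof.

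Answer \textsc{null} when $\|\hat\Sigma-\Id\|\le\eta\theta/4$. This test errs with probability at most $3e^{-k}$ under the null and under $Q_v^{\otimes n}$. In the planted case, the number of spikes is at most $2\eta n$ except with probability $e^{-\eta n/3}$. Each such pattern of spikes is at most $n^{4\eta n}=e^{k/4}$ times as likely as under $Q_v^{\otimes n}$, and given the pattern the two laws agree. So the planted error probability is at most $e^{-\eta n/3}+3e^{-3k/4}$.

(2) For $y\sim\cN(0,\Id+\omega vv^\top)$, the Hermite polynomial with multi-index $a$ has mean $(2j-1)!!\,\omega^jv^a$ if $|a|=2j$, and mean zero if $|a|$ is odd. Its null second moment is $a!$. Expanding $f$ in this basis and applying Cauchy--Schwarz and the multinomial theorem gives
\[
1+(\E_{\textsc{planted}}f)^2\le\E_{v,v'}\big[\varphi^n\big]_{\le D}(\ip{v,v'}),\qquad\varphi(t)=\sum_{j\ge0}\binom{2j}j4^{-j}(\E\omega^j)^2t^{2j}.
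\]
Here $v'$ is an independent copy of $v$, and $[\cdot]_{\le D}$ truncates a power series at degree $D$. We have $\E\omega=0$, $|\E\omega^j|\le2\eta\theta^j$ for $j\geq2$, and $\E\ip{v,v'}^{2j}\le(D/d)^j$ for $2j\le D$. All coefficients are nonnegative, and $\theta^2D/d\le1/2$. So the right side is at most
\[
\varphi\big(\sqrt{D/d}\big)^n\le\exp(8n\eta^2\theta^4D^2/d^2)\le e^{8\epsilon^2}.\qedhere
\]
\end{proof}

\appendix
\section{Linear Algebra Results}

\begin{lemma}\label{lem:compress}
Let $\|y_i\|^2\le r$ for all $i$, let $\|v\|=1$, and let $h>0$. There is a sum $v'$ of at most $4r/h$ vectors of the form $\pm\frac{\sqrt h}{2r}y_i$ such that $\|v'\|\le2$ and $|\ip{y_i,v-v'}|\le\sqrt h/2$ for all $i$.
\end{lemma}

\begin{proof}
Start with $v'=0$. While some $i$ violates the last condition, add $\pm\frac{\sqrt h}{2r}y_i$ to $v'$, with the sign of $\ip{y_i,v-v'}$. Each step lowers $\|v-v'\|^2$, which starts at $1$, by at least $\frac h{2r}-\frac h{4r}=\frac h{4r}$.
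\end{proof}

\begin{lemma}\label{lem:trace}
Let $Y_i$ be symmetric matrices whose entries are linear in the variables. Put $Y=\sum_iY_i$ and $V=\sum_iY_i^2$, and let $\Delta$ be the sum of $\Tr(Y_{i_1}Y_{i_2}Y_{i_3}Y_{i_4})$ over distinct indices. Then $2\Delta+118\Tr V^2-\Tr Y^4$ is a sum of squares.
\end{lemma}

\begin{proof}
M\"obius inversion on the partitions of four positions gives
\begin{align*}
\Tr Y^4={}&\Delta+4\Tr VY^2+2\sum_i\Tr(Y_iYY_iY)-2\Tr V^2\\
&-\sum_{i,i'}\Tr(Y_iY_{i'}Y_iY_{i'})-8\sum_i\Tr Y_i^3Y+6\sum_i\Tr Y_i^4 .
\end{align*}
We have $\Tr VY^2=\sum_i\|Y_iY\|_F^2$ and $\Tr V^2=\sum_{i,i'}\|Y_iY_{i'}\|_F^2$. Hence, in each of the following inequalities, the two sides differ by a sum of squares:
\begin{gather*}
\sum_i\Tr(Y_iYY_iY)\le\Tr VY^2,\qquad-\sum_{i,i'}\Tr(Y_iY_{i'}Y_iY_{i'})\le\Tr V^2,\\
\sum_i\Tr Y_i^4\le\Tr V^2,\qquad-2\sum_i\Tr Y_i^3Y\le\Tr V^2+\Tr VY^2 .
\end{gather*}
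So $\Tr Y^4\le\Delta+10\Tr VY^2+9\Tr V^2$ in the same sense. The lemma follows from the identity $20\Tr VY^2=\Tr Y^4+100\Tr V^2-\|Y^2-10V\|_F^2$.
\end{proof}

\end{document}
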